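# The Generalisation Threshold of Hetero-Associative Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential hetero-associative networks recall stored cues far better than they handle unseen ones, and experiments attribute the difference to the geometry of the data. We identify the geometric quantity that limits generalisation, for an arbitrary distribution of $N$-bit cues. It is the common information, in the sense of Gács and Körner, between a cue and its corrupted copy. If the load $P=e^{\alpha N}$ exceeds the common-information rate, one fixed learner, which knows nothing about the data, comes exponentially close to Bayes-optimal generalisation on every association rule. Below that rate no learner does, even if it is given the cue distribution. The proof rests on a structure theorem: every distribution of corrupted cues is approximately a mixture of hidden-manifold models, whose mixture label is common to the cue and its corrupted copy. Between the common and the mutual information, a single local field both recalls the stored associations and generalises optimally. For the Hidden Manifold Model with any positive pre-activation noise, the generalisation threshold is zero.

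## 1. Introduction

The storage capacity of associative memories has risen from linear in the number of neurons [2] to polynomial [3] and then exponential [4, 5]. For recall from corrupted cues the ultimate limit is classical: the stored cues form a random code, and the largest load is set by the mutual information between a cue and its corrupted copy. Much less is known about cues that were never stored. Existing analyses of structured data fix a generator, such as random features, hidden manifolds or noisy archetypes [6–9], and study a given network on it.

Agliari, Barra, Ladiana and Lepre [1] recently built a multilayer exponential network for hetero-association and tested it on synthetic, immunological and linguistic data. Memorisation was robust. Generalisation varied widely between datasets, and the authors traced the variation to the geometry of the encoded cues. They left open a theory for correlated data, and asked whether such a memory can be made to generalise without sampling the data densely.

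**The gap: which geometry?** One obstruction to generalisation is known. If the data break into many rare, isolated clusters, a rule can be chosen freely on each, and unvisited clusters remain unknown [10–12]. In the other direction, a distribution with few clusters has few slow modes. This can be exploited when one has the distribution, a function class containing its slow modes, or its score [13, 14].

A memory has none of these. An unknown distribution could have no clusters and still be so intricate that exponentially many examples are needed merely to locate it. The question is whether such distributions exist.

**This paper.** We prove that, at the exponential scale, they do not.

Theorem 1 shows that corrupted cues from *any* distribution are approximately generated by a mixture of hidden manifolds. Each manifold has a description of polynomial length, and the mixture label is shared by the clean and the corrupted cue. Theorem 2 deduces that the generalisation threshold of each distribution is its common-information rate [15, 16]. One learner attains this threshold for all distributions, so even unlimited unlabelled data cannot lower it.

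The closest structure theorems we know are those of Austin [17, 18] and Eldan [19], which decompose measures into concentrated or nearly product pieces. There the number of pieces is controlled by a correlation or complexity functional. Such functionals can be of order $N$ for a single connected manifold, and then allow exponentially many pieces. Our decomposition splits the data only in ways that survive corruption, which is what allows a matching lower bound.

**Outline and notation.** Section 2 defines the model. Section 3 states the structure theorem and Section 4 derives the threshold. Section 5 combines generalisation with recall, Section 6 treats the Hidden Manifold Model, and Section 7 discusses the scope of the results. The longer proofs are in the appendices.

Logarithms are natural. Throughout, $N$ is large in terms of the fixed parameters, uniformly in the cue distribution. We write $o_\varepsilon(1)$ for a quantity that vanishes as $\varepsilon\to0$, uniformly in large $N$.

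## 2. The model

Concatenate the cue layers into one vector $X\in\{-1,1\}^N$ with an arbitrary law $\nu$. A *rule* is any conditional law of a target $\tau\in\{-1,1\}^{N'}$ given $X$. This includes the many-to-one maps of [1]. The memory is shown $P=\lfloor e^{\alpha N}\rfloor$ independent copies $(\xi^\mu,\tau^\mu)$ of $(X,\tau)$.

Queries are corrupted as in [1]. The network receives the componentwise product $Z=X\odot\omega$, where the $\omega_i$ are independent signs of mean $r\in(0,1)$. Equivalently, each bit is kept with probability $r$ and otherwise replaced by a fair sign. Write $T_r(x,\sigma)$ for this kernel, so that $T_rf(x)=\mathbb E f(x\odot\omega)$ and $T_rT_\rho=T_{r\rho}$.

A *decoder* is a map $\{-1,1\}^N\to\{-1,1\}$. A *learner* turns the examples into decoders $f_1,\dots,f_{N'}$, one per target neuron. Its Mattis overlap on a fresh pair, and the Bayes-optimal overlap, are

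$$
m=\frac1{N'}\sum_i\mathbb E[\tau_if_i(Z)],\qquad m^*=\frac1{N'}\sum_i\max_f\mathbb E[\tau_if(Z)].
$$

Here $m$ is also averaged over the examples. The learner's *deficit* on $\nu$ is

$$
\Delta_\nu=\sup_{\text{rules}}\,(m^*-m).
$$

**Addresses that survive corruption.** Suppose we try to read the same long address from a cue and from its corrupted copy. The best chance of agreement is

$$
A_\nu(r,\alpha)=\max\sum_j\mathbb P(X\in V_j,\ Z\in W_j), \tag{1}
$$

where the $V_j$ are disjoint, the $W_j$ are disjoint, and $\nu(V_j)\le e^{-\alpha N}$ for every $j$. Randomising the $W_j$ cannot help, by linearity. Hence $A_\nu$ is nondecreasing in $r$, and it is clearly nonincreasing in $\alpha$.

For a sequence $\nu=(\nu_N)$, define the *common-information rate*

$$
\alpha_{\rm com}(r)=\inf\{\alpha>0:\ A_{\nu_N}(r,\alpha)\text{ decays exponentially in }N\}.
$$

This is a version of the common information of Gács and Körner [15], expressed through the agreement problem of Bogdanov and Mossel [16]. Being monotone, it equals its right limit $\alpha_{\rm com}(r+)$ for all but countably many $r$.

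For comparison, let $\iota=\log[T_r(X,Z)/\nu T_r(Z)]$, whose mean is the mutual information $I(X;Z)$. The *Shannon rate* $\alpha_{\rm Sh}(r)$ is the supremum of the $\alpha$ for which $\mathbb P(\iota\ge\alpha N)\to1$.

| Symbol | Meaning |
|---|---|
| $X,\ Z,\ \tau$ | cue, corrupted cue, target |
| $\Delta_\nu$ | worst-case loss of overlap on fresh cues |
| $A_\nu(r,\alpha)$ | agreement probability (1) |
| $\alpha_{\rm com},\ \alpha_{\rm Sh}$ | common-information and Shannon rates |
| $\mathrm{KL},\ h_2,\ d_H$ | relative entropy, binary entropy, Hamming distance |

## 3. Hidden manifolds in arbitrary data

In the Hidden Manifold Model a cue is the sign of a linear function of a Gaussian latent vector [6]. If polynomial functions are allowed, mixtures of such models describe all corrupted data.

**Theorem 1.** *Fix $r\in(0,1)$ and $\varepsilon>0$. There are a constant $d$ and, for large $N$, a dictionary $\mathcal D$ of at most $\exp(N^d)$ polynomial maps $\mathbb R^{dN}\to\mathbb R^N$ of degree at most $d$, with the following property. For every $\nu$, the pair $(X,Z)$ can be coupled with a random $\Phi\in\mathcal D$, and with a standard Gaussian vector $z$ independent of $\Phi$, so that*

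$$
\mathbb E\,d_H\big(Z,\operatorname{sign}\Phi(z)\big)\le\varepsilon N, \tag{2}
$$

$$
I(\Phi;X\mid Z)=0,\qquad I(\Phi;Z\mid X)\le\varepsilon N. \tag{3}
$$

Either conclusion alone is trivial: one could use one manifold per configuration for (2), or a single manifold for (3). Together they say that the data need only be split by information that the two cues share.

The proof, in Appendix A, has three steps.

1. After adding a little Gaussian noise, we perturb the law so that its score becomes Lipschitz while its Fisher information essentially does not increase. This is done by penalising the squared posterior magnetisation.
2. Langevin dynamics for the perturbed law, run for a bounded time, splits it into Lipschitz images of a Gaussian, again at almost no cost in Fisher information.
3. A splitting with so small a cost has a label that is nearly insensitive to the corruption.

## 4. Generalisation threshold

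**Theorem 2.** *Fix $r\in(0,1)$.*

*(a) There is a learner, depending only on $r$, such that for every sequence $\nu$ and every load $\alpha>\alpha_{\rm com}(r+)$, the deficit $\Delta_{\nu_N}$ decays exponentially in $N$.*

*(b) Every learner, even one designed for $\nu$, satisfies*

$$
\Delta_\nu\ge A_\nu(r,\alpha')-Pe^{-\alpha'N}\qquad\text{for all }\alpha'>0. \tag{4}
$$

*In particular, its deficit does not decay exponentially when $\alpha<\alpha_{\rm com}(r)$.*

Part (a) follows from the existence of one small family of decoders that serves all distributions with little common information. Appendix B constructs it from Theorem 1.

**Proposition 3.** *Fix $0<r<r'<1$ and $\alpha,\eta,\gamma>0$. There are $\eta'>0$ and, for large $N$, a family $\mathcal F$ of decoders with $\log|\mathcal F|\le e^{(\alpha+\gamma)N}$, such that the following holds. Whenever $A_\nu(r',\alpha)\le e^{-\eta N}$, every decoder $f$ has some $g\in\mathcal F$ with*

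$$
\mathbb E_\nu|T_rf-T_rg|\le e^{-\eta'N}.
$$

*Proof of Theorem 2.* (a) Enumerate the rational parameter choices $(r',\alpha_0,\eta,\gamma)$ of Proposition 3. Let $\mathcal F_j$ be the family for the $j$th choice, or any singleton if $N$ is too small for that choice. Put $e_j=\sqrt{2(\log|\mathcal F_j|+N)/P}$.

For target neuron $i$, the learner chooses $j\le N$ and $g\in\mathcal F_j$ to maximise

$$
\frac1P\sum_\mu\tau_i^\mu\,T_rg(\xi^\mu)-e_j .
$$

By Hoeffding's inequality, with probability at least $1-2Ne^{-N}$ each of these empirical averages is within its $e_j$ of $\mathbb E[\tau_ig(Z)]$. Therefore, for every $\nu$ and every $j\le N$,

$$
\Delta_\nu\le\max_f\min_{g\in\mathcal F_j}\mathbb E_\nu|T_rf-T_rg|+2e_j+4Ne^{-N}. \tag{5}
$$

If $\alpha>\alpha_{\rm com}(r+)$, some fixed choice satisfies $\alpha_0+\gamma<\alpha$ and $A_{\nu_N}(r',\alpha_0)\le e^{-\eta N}$ for large $N$. For that choice every term in (5) is exponentially small.

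(b) Take optimal sets in (1) at rate $\alpha'$, and independent fair signs $b_j$. Give the cues in $V_j$ the target $b_j(1,\dots,1)$. Give all other cues a fresh fair sign times $(1,\dots,1)$.

Averaged over $b$, the decoder equal to $b_j$ on $W_j$ and to $1$ elsewhere has overlap $A_\nu(r,\alpha')$. The learner's output is uncorrelated with the target unless the fresh cue shares a set $V_j$ with an example. That event has probability at most $Pe^{-\alpha'N}$. Some choice of $b$ therefore gives (4). For the last assertion take $\alpha<\alpha'<\alpha_{\rm com}(r)$. ∎

**The long tail is the only obstruction.** There is also a bound for data that are only partly fragmented. Let $S$ be the Markov operator that corrupts a cue at level $r'$ and then redraws a cue from the posterior under $\nu$. Call a nonempty subset $V$ of the support of $\nu$ an *$(\alpha,\eta)$-cluster* if

$$
\nu(V)\le e^{-\alpha N}\qquad\text{and}\qquad S\mathbf 1_V\ge e^{-\eta N}\ \text{ on }V.
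$$

**Corollary 4.** *Fix $r<r'<1$ and $\alpha,\eta>0$. Let $\varphi$ be the total mass of any maximal family of disjoint $(\alpha,\eta)$-clusters. At every fixed load above $\alpha$, the learner of Theorem 2(a) has $\Delta_\nu\le2\varphi+o(1)$, uniformly in $\nu$.*

The proof is at the end of Appendix B. The long-tail analyses [10–12] assume rare clusters and deduce that learning is costly. Corollary 4 is a converse: if learning from corrupted cues fails at an exponential load, rare clusters must be present.

## 5. Recall and generalisation in one local field

The learner above may discard individual associations. An exponential Hebbian term restores them. Let $f_i$ be the learned decoders, let $m_\mu(\sigma)=\xi^\mu\cdot\sigma/N$, and put $\beta=\tanh^{-1}r$. Update target neuron $i$ to the sign of

$$
h_i(\sigma)=f_i(\sigma)+\sum_{\mu=1}^P\tau_i^\mu\exp\big\{N[\beta(m_\mu(\sigma)-r)+\gamma]\big\}. \tag{6}
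$$

**Proposition 5.** *Suppose $\alpha_{\rm com}(r+)<\alpha<\alpha_{\rm Sh}(r)$ and $0<2\gamma<\alpha_{\rm Sh}(r)-\alpha$. For every rule, the field (6) returns the exact target of a corrupted stored cue with probability tending to one. On fresh corrupted cues its overlap is $m^*-o(1)$.*

*Proof.* Let $Z$ be a corruption of $X$, whether stored or fresh. With probability tending to one, $X\cdot Z/N=r+o(1)$ and $\iota\ge(\alpha+2\gamma)N$. Since $T_r(x,\sigma)\propto e^{\beta x\cdot\sigma}$, each example independent of $(X,Z)$ then satisfies

$$
\mathbb E\big[e^{N\beta(m_\mu(Z)-r)}\mid X,Z\big]=e^{-\iota+o(N)}.
$$

The total weight of these examples in (6) has conditional mean at most $e^{-\gamma N+o(N)}$. For a fresh cue the sign of $h_i$ is therefore $f_i(Z)$, with probability tending to one. A stored cue also contributes its own weight $e^{\gamma N-o(N)}$, which dominates all the other terms. ∎

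## 6. Structured data: the Hidden Manifold Model

Stack the feature matrices of the cue layers into one matrix $F$, and consider

$$
X=\operatorname{sign}\big(Fz/\sqrt D+\varsigma G\big). \tag{7}
$$

Here $z\in\mathbb R^D$ and $G\in\mathbb R^N$ are independent standard Gaussian vectors, and $\varsigma>0$ is fixed but arbitrarily small. Assume $\|F\|/\sqrt D\le\ell$ for a constant $\ell$. This holds with high probability for Gaussian $F$ at fixed $D/N$. The generator of [1] is (7) with $\varsigma=0$.

**Proposition 6.** *For the model (7) and every $r\in(0,1)$, we have $\alpha_{\rm com}(r)=0<\alpha_{\rm Sh}(r)$.*

The proof is in Appendix C. On these data, the field (6) recalls and generalises optimally at every exponential load below the Shannon rate. It does so for every rule, without knowing $F$ or that the data have this form.

## 7. Discussion

Recall and generalisation are governed by two different measures of what a cue shares with its corrupted copy. Mutual information limits how many cues can be told apart. Common information determines how many examples are needed to learn every rule. When the second is smaller than the first, the two capabilities coexist, and generalisation occurs although no stored cue is as close to the query as its own source.

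This gives a precise form to the observation in [1] that the encoding controls generalisation. At the exponential scale, the relevant feature of the encoding is its fragmentation into clusters that survive corruption. The dimension and shape of the manifold matter only through that.

**Limitations and outlook.** The learner is an exhaustive search, and the term $f_i$ in (6) is not Hebbian. We do not know whether an efficient or local prescription attains the threshold.

The threshold is exact for exponentially small deficits, at continuity points of $\alpha_{\rm com}$. Below it, (4) gives a deficit of order one only when addresses agree with probability of order one. Polynomial loads are not resolved by these results. Finally, Theorem 2 applies to (7) at $\varsigma=0$, but we have evaluated its threshold only for $\varsigma>0$.

## Appendix A. Construction of the hidden manifolds

Write $H$ for differential entropy and $J(W)=\mathbb E|\nabla\log p_W(W)|^2$ for Fisher information. Conditional versions are averaged over the conditioning variable. Let $B_t$ be a standard Brownian motion in $\mathbb R^N$, independent of the square-integrable vectors $W,W'$. We use four known facts.

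**(F1)** The function $t\mapsto J(W+B_t)$ is nonincreasing and at most $\min(J(W),N/t)$. Moreover $\frac{d}{dt}H(W+B_t)=\frac12J(W+B_t)$ [23].

**(F2)** A law at relative entropy $k$ from a Gaussian of identity covariance can be coupled to it with mean squared distance at most $2k$ [24].

**(F3)** A compactly supported law on $\mathbb R$ convolved with a Gaussian satisfies a logarithmic Sobolev inequality [25]. The constant is preserved under products and is subadditive under convolution [23].

**(F4)** $|H(W+B_t)-H(W'+B_t)|\le\sqrt{(N/t)\,\mathbb E|W-W'|^2}$.

The last is a form of the Wasserstein continuity of entropy [26]. To obtain it, differentiate the entropy along $(1-u)W+uW'+B_t$. The derivative is minus the mean inner product of the score with $W'-W$. Cauchy–Schwarz and (F1) give the bound.

### A Lipschitz score

**Lemma A.1.** *Fix $s,\delta>0$. Let $Z$ be any random vector in $\{-1,1\}^N$ and let $Y=Z+B_s$. Then $Y$ can be coupled with a vector $Y'$ such that*

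$$
\mathbb E|Y-Y'|^2\le\delta N,\qquad J(Y')\le J(Y)+\delta N,
$$

*and $Y'$ has a smooth density $e^{-\mathcal V}$ with $\nabla\mathcal V$ Lipschitz. The Lipschitz constant depends only on $s$ and $\delta$.*

*Proof.* Rescale so that $Y=v+G$, where $G$ has the standard Gaussian law $\mathcal N$, and $v$ has a finitely supported law $q$ with $|v|^2=a^2N$ and $a^2=1/s$.

For a law $p$ on the support of $q$, let $m_p$ be its mean. Given $\lambda>0$ and a function $\psi$ with $\mathbb E_q\psi=0$, define

$$
\Psi(y)=\max_p\Big\{m_p\cdot y-\frac{a^2N}2-\mathrm{KL}(p\|q)+\mathbb E_p\psi-\frac\lambda2|m_p|^2\Big\}. \tag{A.1}
$$

This is the Moreau envelope [22] of a tilted log-partition function. The maximiser $p_y$ is unique and interior, so it is smooth in $(y,\psi)$ by the implicit function theorem. Also $\nabla\Psi(y)=m_{p_y}$.

Comparing the maximisers at $y$ and $y'$, and using the strong concavity of the last term in $m_p$, gives

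$$
\lambda|m_{p_y}-m_{p_{y'}}|^2\le(m_{p_y}-m_{p_{y'}})\cdot(y-y').
$$

Thus $\nabla\Psi$ is $1/\lambda$-Lipschitz.

Choose $\psi$ to minimise $\Gamma=\log\int e^\Psi d\mathcal N$. Point masses in (A.1) give $\Gamma\ge\psi(v)+\log q(v)-\lambda a^2N/2$ for each $v$, so a minimiser exists on $\{\mathbb E_q\psi=0\}$. Let $Y'$ have law $e^{\Psi-\Gamma}\mathcal N$, and draw $v'$ from $p_{Y'}$. The partial derivatives of $\Gamma$ in $\psi$ are the probabilities of $v'$. Stationarity therefore says that $v'$ has law $q$.

Let $k$ be the relative entropy of $(v',Y')$ with respect to $(v,Y)$. Substituting (A.1) into its definition gives

$$
k=-\Gamma-\tfrac\lambda2I',\qquad I'=\mathbb E|\nabla\Psi(Y')|^2.
$$

Write the law of $Y$ as $e^{\Psi_0}\mathcal N$, and put $I_0=\mathbb E|\nabla\Psi_0(Y)|^2$. Since $\nabla\Psi_0$ is the posterior mean of $v$, we have $I_0\le a^2N$. Using the true posterior as a trial law in (A.1) gives

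$$
\Psi(y)\ge\Psi_0(y)+\mathbb E[\psi(v)\mid Y=y]-\tfrac\lambda2|\nabla\Psi_0(y)|^2.
$$

By Jensen's inequality, $\Gamma=\log\mathbb Ee^{(\Psi-\Psi_0)(Y)}\ge-\lambda I_0/2$. Hence

$$
0\le k\le\tfrac\lambda2(I_0-I').
$$

In particular $I'\le I_0$. Since $v$ and $v'$ have the same law, we may apply (F2) conditionally on their common value. This gives a coupling with $\mathbb E|Y-Y'|^2\le\lambda a^2N$.

Integration by parts gives $J(Y)=I_0+2N-\mathbb E|Y|^2$, and likewise for $Y'$. So

$$
J(Y')-J(Y)\le\mathbb E|Y|^2-\mathbb E|Y'|^2\le2a\sqrt{\lambda(1+a^2)}\,N.
$$

Take $\lambda$ small and undo the rescaling. ∎

### Splitting by Langevin dynamics

The next step uses the fact that Langevin dynamics reaches small relative Fisher information quickly, whether or not it mixes; compare [21].

**Lemma A.2.** *The vector $Y'$ can be coupled with a variable $U$, and a standard Gaussian vector $z$ independent of $U$, so that*

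$$
J(Y'\mid U)\le J(Y')+\delta N,\qquad\mathbb E|Y'-\Phi_U(z)|^2\le\delta N.
$$

*Here each $\Phi_u$ is a polynomial map. Its degree and the ratio $(\dim z)/N$ are bounded in terms of $s$ and $\delta$.*

*Proof.* All constants $C$ below depend only on $s$ and $\delta$. Let $R_t$ be the stationary solution of

$$
dR_t=-\nabla\mathcal V(R_t)\,dt+\sqrt2\,d\widetilde B_t,
$$

and set $U=R_0$.

Given $U$, the process $R_t-(1-t)U$ starts at $0$, ends at $R_1$ at time one, and has drift $U-\nabla\mathcal V(R_t)$. Comparing it with $\sqrt2\widetilde B_t$ by Girsanov's formula gives

$$
I(U;R_1)\le\frac14\int_0^1\mathbb E|U-\nabla\mathcal V(R_t)|^2dt\le CN.
$$

The entropy dissipation identity [23], averaged over $U$, reads

$$
-\frac d{dt}I(U;R_t)=J(R_t\mid U)-J(Y').
$$

So the right side is at most $\delta N$ at some time $t_*\in[1,1+C/\delta]$. Identify $Y'$ with $R_{t_*}$.

Approximate the diffusion by the Euler scheme with $n$ steps. The drift is Lipschitz and $\mathbb E|R_{t+u}-R_t|^2\le CuN$ for $u\le1$. Grönwall's inequality then bounds the mean squared error by $CN/n$. Fix $n$ so that this is at most $\delta N/4$.

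For each value of $U$, the output of the scheme is a $C$-Lipschitz function of the normalised increments $z\in\mathbb R^{nN}$. Its Jacobian has rank at most $N$, hence squared Hilbert–Schmidt norm at most $C^2N$. Truncating its Hermite expansion at degree $d_0$ therefore costs at most $C^2N/d_0$ in mean square. Take $d_0$ large. ∎

### Proof of Theorem 1

Choose a small $s_0>0$, then a large integer $k$, and put $\theta=s_0/(2k)$. Finally choose a small $\delta\le s_0$. Let $Y_t=Z+B_t$.

By (F1), one of the $k$ consecutive intervals $[s,t]$ of length $2\theta$ that make up $[s_0,2s_0]$ satisfies

$$
J(Y_s)-J(Y_t)\le N/(ks_0). \tag{A.2}
$$

Apply Lemmas A.1 and A.2 to $Y_s$, taking $(Y',U,z)$ independent of the increments $B'_u=B_{s+u}-B_s$. Using (F1) and (F4) conditionally on $U$,

$$
\begin{aligned}
\tfrac\theta2J(Y_t\mid U)&\le H(Y_{s+2\theta}\mid U)-H(Y_{s+\theta}\mid U)\\
&\le H(Y'+B'_{2\theta}\mid U)-H(Y'+B'_\theta\mid U)+2N\sqrt{\delta/\theta}\\
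&\le\tfrac\theta2\big(J(Y_s)+2\delta N\big)+2N\sqrt{\delta/\theta}.
\end{aligned}
$$

Let $L(u,y)$ be the ratio of the density of $Y_t$ given $U=u$ to its unconditional density. For small $\delta$, the last display and (A.2) give

$$
\mathbb E|\nabla_y\log L(U,Y_t)|^2=J(Y_t\mid U)-J(Y_t)\le2N/(ks_0). \tag{A.3}
$$

Now redraw $(X,Z)$ from its conditional law given $Y_t$, independently of $(U,z)$. The triple $(X,Z,Y_t)$ keeps its law, and $X\to Z\to Y_t\to U$ is a Markov chain. In particular $I(U;X\mid Z)=0$.

Given $X$, the coordinates of $Y_t$ are independent mixtures of two Gaussians. By (F3) their joint law satisfies a logarithmic Sobolev inequality with a constant depending only on $r$ and $s_0$. Conditioning also on $U$ multiplies its density by a factor proportional to $L(U,\cdot)$. Therefore (A.3) gives

$$
I(U;Z\mid X)\le I(U;Y_t\mid X)\le C(r,s_0)\,N/k\le\varepsilon N
$$

for large $k$.

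The triangle inequality through $Y_t$, $Y_s$ and $Y'$ gives $\mathbb E|Z-\Phi_U(z)|^2\le20s_0N$. Consequently the Gaussian $L^2$ norm of $\Phi_U$ exceeds $N$ with probability $O(1/N)$.

Let $\mathcal D$ be a minimal $1$-net of the ball of radius $N$ in this space of polynomial maps. The space has polynomial dimension, so $\log|\mathcal D|\le N^d$ for a suitable $d$. Let $\Phi$ be the member of $\mathcal D$ nearest to $\Phi_U$. It is a function of $U$, so (3) holds and $z$ is independent of it.

Each sign error contributes at least $1$ to the squared distance from $Z$. The left side of (2) is therefore at most $40s_0N+O(1)$, which is below $\varepsilon N$ for small $s_0$. ∎

## Appendix B. A universal family of decoders

Fix the parameters of Proposition 3. In this appendix $Z$ is the cue corrupted at level $r'$, its law is $Q=\nu T_{r'}$, and $\rho=r/r'$. Call $\nu$ *admissible* if $A_\nu(r',\alpha)\le e^{-\eta N}$.

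### Few decoders for one distribution

The first half of the next proof adapts the threshold-rank argument of Arora, Barak and Steurer [20].

**Lemma B.1.** *There is $\kappa>0$ such that, for every admissible $\nu$, the decoders can be partitioned into at most $\exp(e^{(\alpha+\gamma)N})$ classes, with $\mathbb E_Q|T_\rho f-T_\rho g|\le e^{-\kappa N}$ within each class.*

*Proof.* Regard $T_{r'}$ as a map $L^2(Q)\to L^2(\nu)$. The operator of Section 4 is then $S=T_{r'}T_{r'}^*$.

Remove a maximal family of disjoint $(\alpha,\eta/2)$-clusters. Posterior sampling is a randomised strategy in (1), so their total mass is at most $e^{-\eta N/2}$. Also remove all points of mass below $4^{-N}$. Let $\Omega$ be the remainder, and put $S'=\mathbf 1_\Omega S\mathbf 1_\Omega$.

A set $V\subset\Omega$ of mass at most $e^{-\alpha N}$ contains no cluster. Its points can therefore be ordered so that

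$$
\sum_{j\ge i}S(x_i,x_j)<e^{-\eta N/2}\qquad\text{for all }i. \tag{B.1}
$$

The upper triangular part of $S$ on $V$, diagonal included, has $L^\infty$ norm at most $e^{-\eta N/2}$ and $L^1(\nu)$ norm at most $1$. Its $L^2(\nu)$ norm is thus at most $e^{-\eta N/4}$. For $u\ge0$ supported on $V$ this yields

$$
\|S'u\|^2\le\langle u,Su\rangle\le2e^{-\eta N/4}\|u\|^2.
$$

Now take any $u\ge0$ on $\Omega$ with $\mathbb E_\nu u\le1$, and split it according to whether $u>e^{\alpha N}$. The high part lives on a set $V$ as above, and the low part has squared norm at most $e^{\alpha N}$. So

$$
\|S'u\|\le\sqrt2e^{-\eta N/8}\|u\|+e^{\alpha N/2}.
$$

Iterate this $k=\lceil8/\eta\rceil$ times from $u_x=\mathbf 1_x/\nu(x)$, whose norm is at most $2^N$. We obtain

$$
\operatorname{tr}S'^{\,2k}=\sum_{x\in\Omega}\nu(x)\|S'^{\,k}u_x\|^2\le9e^{\alpha N}.
$$

The eigenvectors of $S'$ with eigenvalue at least $e^{-\gamma N/(4k)}$ thus span a space $\mathcal E$ of dimension at most $9e^{(\alpha+\gamma/2)N}$. Since $\nu(\Omega^c)$ is exponentially small, there is $\kappa_1>0$ such that every function $w$ satisfies

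$$
\operatorname{dist}_{L^2(\nu)}(T_{r'}w,\mathcal E)\le e^{-\kappa_1N}\|w\|_\infty. \tag{B.2}
$$

To pass from $\nu$ to $Q$, expand in the orthonormal characters of the mask:

$$
T_\rho f(x\odot\omega)=\sum_{\Lambda\subset[N]}c_\Lambda(x)\chi_\Lambda(\omega),\qquad\chi_\Lambda(\omega)=\prod_{i\in\Lambda}\frac{\omega_i-r'}{\sqrt{1-r'^2}}.
$$

The function $T_\rho f$ is an average of functions bounded by $1$, each depending only on a random set of sites that contains $\Lambda$ with probability $\rho^{|\Lambda|}$. Cauchy–Schwarz and Parseval give $\sum_{|\Lambda|>\delta N}c_\Lambda(x)^2\le\rho^{\delta N}$.

On the set $\{x_\Lambda=b\}$, the coefficient $c_\Lambda$ equals $T_{r'}w$, where $w(\sigma)=T_\rho f(\sigma)\chi_\Lambda(b\odot\sigma_\Lambda)$. For $|\Lambda|\le\delta N$, both $\|w\|_\infty$ and the number of pairs $(\Lambda,b)$ are at most $e^{o_\delta(1)N}$.

Apply (B.2) to each pair, with $\delta$ small. Every variable $T_\rho f(X\odot\omega)$ is then within $e^{-2\kappa N}$, in $L^2$, of one space of dimension at most $e^{(\alpha+2\gamma/3)N}$, for some $\kappa>0$. An $e^{-2\kappa N}$-net of the unit ball of that space gives the partition. ∎

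### Few envelopes for all distributions

Lemma B.1 gives a partition that depends on the unknown $\nu$. Theorem 1 lets us remove that dependence.

We use the following consequence of the bounded-differences inequality [27]. If a set has probability $p$ under a product law, the Hamming distance to it has mean at most $\sqrt{(N/2)\log(1/p)}$, and exceeds its mean by $u$ with probability at most $e^{-2u^2/N}$. We call this *blowing up*.

**Lemma B.2.** *For every $\zeta>0$ there are $\eta_1>0$ and a family $\mathcal M$ of at most $\exp(e^{(\alpha+\gamma)N})$ measures, each of total mass at most $e^{\zeta N}$, with the following property. For every admissible $\nu$ there is $M\in\mathcal M$ such that $(Q-M)_+$ has mass at most $e^{-\eta_1N}$.*

*Proof.* Let $E$ be a set of cues with $\nu(E)\ge e^{-\eta N/2}$. Apply Theorem 1, at level $r'$ and with a small $\varepsilon$, to the conditioned law $\nu_E$. Write $Q_E=\nu_ET_{r'}$. Let $p$ denote the laws and conditional laws of $\Phi$, and put

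$$
\iota_X=\log\frac{p(\Phi\mid X)}{p(\Phi)},\qquad\iota_Z=\log\frac{p(\Phi\mid Z)}{p(\Phi)}.
$$

By (3), the difference $\iota_Z-\iota_X$ has mean at most $\varepsilon N$. It is a log-likelihood ratio, so its negative part has mean at most $1$. Hence it exceeds $9\varepsilon N$ with probability at most $1/8$.

*Step 1: few manifolds are needed.* We convert $\Phi$ into an address by correlated sampling, as in [28]. Take independent exponential clocks $t_\phi$. Let $a(x)$ minimise $t_\phi/p(\phi\mid x)$, and let $b(\sigma)$ minimise $t_\phi/p(\phi\mid\sigma)$. Then

$$
\mathbb P\big(a(x)=b(\sigma)=\phi\big)=\Big[\sum_{\phi'}\max\Big(\frac{p(\phi'\mid x)}{p(\phi\mid x)},\frac{p(\phi'\mid\sigma)}{p(\phi\mid\sigma)}\Big)\Big]^{-1}\ge\tfrac12\min\big(p(\phi\mid x),p(\phi\mid\sigma)\big).
$$

In (1), use the sets

$$
V_\phi=\{x\in E:\ a(x)=\phi,\ p(\phi\mid x)\ge e^{\alpha N}p(\phi)\},\qquad W_\phi=\{b=\phi\}.
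$$

Markov's inequality gives $\nu(V_\phi)\le\nu_E(V_\phi)\le e^{-\alpha N}$. Averaging over the clocks,

$$
e^{-\eta N}\ge A_\nu(r',\alpha)\ge\tfrac12\nu(E)\,\mathbb E\big[\min(1,e^{\iota_X-\iota_Z})\,\mathbf 1\{\iota_X\ge\alpha N\}\big].
$$

If $9\varepsilon<\eta/2$, this forces $\mathbb P(\iota_X\ge\alpha N)<1/4$. Consequently, with probability at least $5/8$,

$$
\iota_Z\le(\alpha+9\varepsilon)N. \tag{B.3}
$$

*Step 2: a sample of manifolds covers part of $Q_E$.* Let $K$ be the kernel that flips each bit with probability $\varepsilon$. Let $\widehat Q_\phi$ be the law of $\operatorname{sign}\phi(z)$ passed through $K$, and let $Q_\phi$ be the law of $Z$ given $\Phi=\phi$. Data processing and (2) give

$$
\mathbb E\,\mathrm{KL}(Q_\Phi\|\widehat Q_\Phi)\le\mathbb E\big[-\log K(\operatorname{sign}\Phi(z),Z)\big]\le h_2(\varepsilon)N.
$$

As before, with probability at least $7/8$,

$$
Q_\Phi(Z)\le e^{9h_2(\varepsilon)N}\widehat Q_\Phi(Z). \tag{B.4}
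$$

Call $(\Phi,Z)$ *good* if (B.3) and (B.4) both hold. This has probability at least $1/2$. So the values $\sigma$ with $\mathbb P(\text{good}\mid Z=\sigma)\ge1/4$ have $Q_E$-mass at least $1/3$.

Following Wyner's covering argument [29], draw $n=\lceil e^{(\alpha+10\varepsilon)N}\rceil$ independent copies $\Phi_j$ of $\Phi$. For each such $\sigma$, the average

$$
\frac1n\sum_j\frac{Q_{\Phi_j}(\sigma)}{Q_E(\sigma)}\mathbf 1\{(\Phi_j,\sigma)\text{ good}\}
$$

has mean at least $1/4$ and variance at most $e^{-\varepsilon N}$. By Chebyshev's inequality and (B.4), some sample and some set $\mathcal C$ satisfy

$$
Q_E(\mathcal C)\ge\tfrac14,\qquad Q_E\le8e^{9h_2(\varepsilon)N}\widehat Q\ \text{ on }\mathcal C,\qquad\widehat Q=\frac1n\sum_j\widehat Q_{\Phi_j}. \tag{B.5}
$$

*Step 3: exhaustion.* The set $E'=\{x\in E:\ T_{r'}\mathbf 1_{\mathcal C}(x)\ge1/8\}$ has $\nu_E(E')\ge1/8$. By blowing up, a corruption $\sigma$ of $x\in E'$ lies within distance $\varepsilon N$ of $\mathcal C$, except with probability $e^{-\varepsilon^2N}$.

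One bit flip changes $T_{r'}(x,\cdot)$ by a bounded factor, and $K\ge e^{-h_2(\varepsilon)N}$ at distances up to $\varepsilon N$. So for such $\sigma$,

$$
T_{r'}(x,\sigma)\le e^{o_\varepsilon(1)N}\sum_{\sigma'\in\mathcal C}T_{r'}(x,\sigma')K(\sigma',\sigma).
$$

Sum over $x\in E'$ with weights $\nu(x)$ and use (B.5). The contribution of $E'$ to $Q$ is at most $e^{o_\varepsilon(1)N}\widehat QK$, apart from mass $\nu(E')e^{-\varepsilon^2N}$.

Start with $E$ equal to the whole cube, and repeatedly replace $E$ by $E\setminus E'$. After $O(N)$ rounds, less than $e^{-\eta N/2}$ of the mass remains. Let $M$ be the sum of the dominating measures. It has total mass at most $e^{o_\varepsilon(1)N}$ and is specified by $O(Nn)$ dictionary entries. A small $\varepsilon$ gives the stated bounds. ∎

### Proof of Proposition 3

Call a nonnegative measure *tame* if it admits a partition of the decoders as in Lemma B.1, with the same bounds. This notion does not refer to $\nu$, and any measure below a tame one is tame. Apply Lemma B.2 with $\zeta=\min(\kappa/3,\gamma)$.

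For each $M\in\mathcal M$, select tame measures $q_1,q_2,\dots\le M$ for as long as a new one can raise the mass of the pointwise maximum $\bar q=\max_jq_j$ by at least $e^{-\zeta N}$. This stops after at most $e^{2\zeta N}$ selections. Take the common refinement of their partitions, and put one decoder from each class into $\mathcal F$. Doing so for every $M$ gives $\log|\mathcal F|\le e^{(\alpha+4\gamma)N}$.

Let $\nu$ be admissible, with envelope $M$. The measure $\min(Q,M)$ is tame, so it exceeds $\bar q$ by mass less than $e^{-\zeta N}$. If $g$ represents the class of $f$, then

$$
\mathbb E_\nu|T_rf-T_rg|\le\mathbb E_Q|T_\rho f-T_\rho g|\le e^{(2\zeta-\kappa)N}+2e^{-\zeta N}+2e^{-\eta_1N}.
$$

Replacing $\gamma$ by $\gamma/4$ completes the proof. ∎

### Proof of Corollary 4

Let $\Omega$ be the complement of the clusters in the support of $\nu$. We may assume $\nu(\Omega)\ge1/N$, since $\Delta_\nu\le2$ always.

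The ordering (B.1), now with threshold $e^{-\eta N}$, gives $\langle\mathbf 1_V,S\mathbf 1_V\rangle\le2e^{-\eta N}\nu(V)$ for every $V\subset\Omega$ of mass at most $e^{-\alpha N}$. For sets $V_j\subset\Omega$ as in (1), Cauchy–Schwarz then yields

$$
\sum_j\mathbb P(X\in V_j,Z\in W_j)\le\sum_j\sqrt{\langle\mathbf 1_{V_j},S\mathbf 1_{V_j}\rangle\,Q(W_j)}\le\sqrt2e^{-\eta N/2}.
$$

So $A_{\nu_\Omega}(r',\alpha)$ is exponentially small, and Proposition 3 applies to $\nu_\Omega$ with nearby rational parameters. The complement of $\Omega$ adds at most $2\varphi$ to the first term of (5). ∎

## Appendix C. The two rates of the Hidden Manifold Model

Here $Q=\nu T_r$. One bit flip changes $\log Q$ by at most $2\tanh^{-1}r$.

**Contraction of relative entropy.** Let $\mu$ be any law of cues and put $k=\mathrm{KL}(\mu\|\nu)$. Reweight the joint law of the latent vector, the pre-activation, $X$ and $Z$ by $\mu(X)/\nu(X)$.

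The pre-activation then has relative entropy $k$. Originally it is jointly Gaussian with $z$, with squared canonical correlations at most $\ell^2/(\ell^2+\varsigma^2)$. The Gaussian strong data-processing inequality [30] says that relative entropy contracts by this factor. So the reweighted latent vector has relative entropy $k_z\le k\ell^2/(\ell^2+\varsigma^2)$.

The remaining $k-k_z$ is the conditional relative entropy of $X$ given $z$, whose reference law is a product. Keeping each bit with probability $r$ contracts it by a factor $r$, by Shearer's inequality. Hence

$$
\mathrm{KL}(\mu T_r\|Q)\le k_z+r(k-k_z)\le(1-c)k,\qquad c=\frac{(1-r)\varsigma^2}{\ell^2+\varsigma^2}. \tag{C.1}
$$

**The common information vanishes.** Fix $\alpha>0$ and suppose $A_\nu(r,\alpha)\ge e^{-\eta N}$. Some pair $(V,W)$ in (1) satisfies

$$
\mathbb P(X\in V,Z\in W)\ge\tfrac12e^{-\eta N}\big(\nu(V)+Q(W)\big)>0.
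$$

Let $V'$ consist of the $x\in V$ with $T_r\mathbf 1_W(x)\ge\frac14e^{-\eta N}$. Then $\nu(V')\ge\frac12e^{-\eta N}Q(W)$. Take $\mu=\nu_{V'}$, so that $k=-\log\nu(V')\ge\alpha N$.

By blowing up, the $\sqrt\eta N$-neighbourhood $W^+$ of $W$ has $\mu T_r$-probability $1-o(1)$. Also $Q(W^+)\le e^{o_\eta(1)N}Q(W)$ and $-\log Q(W^+)=O(N)$. Data processing applied to the event $W^+$ gives

$$
\mathrm{KL}(\mu T_r\|Q)\ge k-o_\eta(1)N.
$$

For small $\eta$ this contradicts (C.1). Thus $\alpha_{\rm com}(r)=0$.

**The mutual information is extensive.** Given $z$, the pairs $(X_i,Z_i)$ are independent. Each coordinate of $Fz/\sqrt D$ has variance at most $\ell^2$, so

$$
I(X;Z)\ge\sum_iI(X_i;Z_i\mid z)\ge c'N
$$

for some $c'>0$.

The variable $\log T_r(X,Z)$ is a sum of independent bounded terms. Given $z$, the variance of $\log Q(Z)$ is $O(N)$ by bounded differences. Its conditional mean is $O(\sqrt N)$-Lipschitz in $z$, and so has variance $O(N)$ by the Gaussian Poincaré inequality. Therefore $\iota$ has variance $O(N)$, and $\alpha_{\rm Sh}(r)\ge c'$. This proves Proposition 6. ∎
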